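# Three Out of Four: An Expert's Adversarial Error Rate and the Worst-Case Number of Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expert-in-the-loop causal discovery combines conditional independence tests with an expert's judgments of causal direction. We determine how much testing an expert can save when a fraction $\rho$ of the answers may be adversarially wrong. We assume exact tests, faithfulness and causal sufficiency, and consider deterministic learners that must recover the Markov equivalence class of any DAG on $n$ variables. For fixed $\rho>0$ and any number of questions growing faster than $n\log n$, the optimal worst-case number of tests is $\exp(nH(x)+o(n))$, where $H$ is the binary entropy and $x(1-x)=\min(\rho,1/4)$. An expert therefore gives an exponential saving exactly when the guaranteed accuracy exceeds three out of four. Given enough questions, polynomially many tests suffice exactly when $\rho=O(1/n)$. We also treat DAGs of bounded in-degree. All bounds concern queries, and our algorithm is not computationally efficient.

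## 1 INTRODUCTION

Constraint-based causal discovery learns a directed acyclic graph (DAG) from conditional independence (CI) tests. Without further information, the worst-case number of tests on $n$ variables is $2^n$ up to polynomial factors [Mokhtarian et al., 2021, Franquesa Monés et al., 2026]. A correct causal order reduces this to one test per pair. Ankan and Textor [2025] obtain such information interactively, by asking a human or a language model for the causal direction between two variables. Their analysis leaves two gaps:

1. **Wrong directions.** Their correctness theorem lets the expert invent causal relations, but not reverse real ones.
2. **Systematic errors.** In their simulations, an expert who is right about two times in three improves on data-driven baselines. That expert errs at random, whereas one with a wrong theory of the domain errs in a coordinated way.

We ask how far an expert-in-the-loop method can be improved when nothing is assumed about the errors except their frequency. Specifically, we study the number of CI tests needed when at most $k$ out of $q$ answers are wrong. We proceed in four steps:

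1. Section 3.1 reduces structure learning to locating a cut in a chordal graph. The expert's answers on non-adjacent pairs may be arbitrary.
2. Section 3.2 proves an entropy inequality. Either some question counts against a substantial share of the candidate cuts however it is answered, or some conditioning set is worth testing.
3. Section 3.3 turns this into a learner for $k\ge Cn\log n$.
4. Section 4 gives a lower bound with the same leading exponent. Section 5 derives the threshold of three out of four.

## 2 BACKGROUND

Let $G$ be a DAG on a set $V$ of $n$ variables. A set is *ancestral* if it contains the parents of its members. The *moral graph* joins two vertices if they are adjacent or share a child. A vertex of an undirected graph is *simplicial* if its neighbors form a clique. A graph is *chordal* if it can be emptied by repeatedly deleting simplicial vertices. We use four standard facts.

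- **(F1)** A set $S$ d-separates $a$ and $y$ if and only if it separates them in the moral graph of the subgraph induced by $S\cup\{a,y\}$ and its ancestors [Lauritzen et al., 1990].
- **(F2)** Suppose $S\cup\{a\}$ precedes $y$ in a topological order, $\mathrm{Pa}(y)\subseteq S$ and $a\notin S$. Then $S$ d-separates $a$ and $y$. This follows from (F1).
- **(F3)** The skeleton and v-structures determine the Markov equivalence class (MEC), and conversely [Verma and Pearl, 1990].
- **(F4)** A chordal graph on $n$ vertices has at most $n$ maximal cliques [Fulkerson and Gross, 1965]. It has a clique whose removal leaves components of size at most $n/2$ [Gilbert et al., 1984]. Its induced subgraphs are chordal.

### 2.1 ASSUMPTIONS

We assume the causal Markov condition, faithfulness and causal sufficiency. A *test* reports without error whether two given variables are d-separated by a given set. Every vertex has at most $m-1$ parents, where $2\le m\le n$. Taking $m=n$ leaves $G$ unrestricted.

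**Definition 1.** A *question* is a pair $\{u,v\}$, and the expert answers $u\to v$, $v\to u$ or None. The answer is a *mistake* if $u$ and $v$ are adjacent in $G$ and the answer is not their edge.

Answers may depend on the whole interaction so far. A repeated question counts again, and so does a repeated mistake. The $G$-compatible oracles of Ankan and Textor [2025] make no mistakes in this sense.

**Definition 2.** A *$(q,k)$-learner* knows $n,m,q,k$, asks at most $q$ questions, and returns the MEC of $G$ whenever there are at most $k$ mistakes. We write $T^*$ for the smallest worst-case number of tests of a deterministic $(q,k)$-learner. The *error rate* is $\rho=k/q$.

### 2.2 THE RATE FUNCTION

Let $H(x)=-x\ln x-(1-x)\ln(1-x)$, and write $\mathrm{Ent}$ for Shannon entropy in nats. Define $h$ by

$$h\big(x(1-x)\big)=H(x)\quad(0\le x\le1),\qquad h(r)=\ln2\quad(r\ge 1/4).$$

For $0<r<1/4$ and $u=\sqrt{1-4r}$, we have $h'(r)=2\,\mathrm{artanh}(u)/u$, which is positive and decreases with $r$. Thus $h$ is concave and nondecreasing, with $h(0)=0$. In particular, $h$ is subadditive, and $h(cr)\le c\,h(r)$ for $c\ge1$.

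If $x\le1/2$ and $r=x(1-x)$, then $r\le x\le2r$. Together with $x\ln(1/x)\le H(x)\le x\ln(e/x)$, this gives

$$h(r)\ge r\ln(1/r)\quad(r\le1/4),\qquad m\,h(u/m)\le2u\ln(em)\quad(u\ge1).\tag{1}$$

## 3 STRUCTURE LEARNING WITH AN ADVERSARIAL EXPERT

Our learner uses the expert only to decide which tests to run. Every change to its model is justified by a test and never has to be undone.

### 3.1 FROM STRUCTURE LEARNING TO CUTS

The learner maintains a partition of $V$ into nonempty *tiers* $B_1,B_2,\dots$ such that each $A_i=B_1\cup\dots\cup B_i$ is ancestral. We put $A_0=\emptyset$. Initially there is one tier.

The tiers define an undirected graph $M$. For $y\in B_i$ and $a\in A_i\setminus\{y\}$, join $a$ and $y$ unless $A_i\setminus\{a,y\}$ d-separates them. By (F1), they are joined exactly when they are adjacent in $G$ or share a child in $A_i$. Hence $M$ contains the skeleton of $G$.

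**Proposition 1.**

*(a) If $M$ is the skeleton of $G$, then $M$ and the tiers determine the MEC.*

*(b) Let $y\in B_i$ and $a\in A_i$ be adjacent in $M$. Given a set $C$ that d-separates them, with $A_{i-1}\setminus\{a\}\subseteq C\subseteq A_i\setminus\{a,y\}$, we can split $B_i$ into two tiers using at most $n^2$ tests.*

*Proof.* (a) Consider a path $a-c-b$ with $a,b$ non-adjacent. If $c$ is in a later tier than both $a$ and $b$, then both edges point into $c$. Otherwise $c$ is not a common child, since $a$ and $b$ would then be joined in $M$. This identifies the v-structures, and (F3) applies.

(b) Add vertices of $A_i$ to $C$, one at a time, as long as some addition preserves the separation. Put $A=C\cup\{a,y\}$ at the end. Adding an ancestor of $A$ to $C$ would leave the moral graph in (F1) unchanged and so preserve the separation. Therefore $A$ is ancestral. It contains $A_{i-1}\cup\{y\}$, and $A\ne A_i$ because $a$ and $y$ are adjacent in $M$. The new tiers are $A\setminus A_{i-1}$ and $A_i\setminus A$. □

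To find such a set $C$, we construct a chordal graph $F$. In each $M[B_i]$, delete simplicial vertices until none is left, and call the remaining set $R_i$. Let $F$ consist of the edges of all the graphs $M[B_i]$, together with all pairs within each $R_i$. It is chordal, since the same deletions are valid in $F$ and leave disjoint cliques.

Let $Q\subseteq B_i$ be a maximal clique of $F$, let $y\in Q$, and let $S\subseteq Q\setminus\{y\}$. The procedure **Probe**$(y,Q,S)$ tests $y$ against each of its $M$-neighbors $a\in A_i$, conditioning on

$$(A_{i-1}\cup Q)\setminus(S\cup\{a,y\}).$$

It *succeeds* if it finds an independence. Proposition 1(b) then applies.

For a linear order $\sigma$ of $V$, let $Z(\sigma,y)$ be the set of vertices in the tier of $y$ that follow $y$.

**Proposition 2.** *Let $\sigma$ be a topological order of $G$, and suppose $M$ is not the skeleton. Then there are a maximal clique $Q$ of $F$ and a vertex $y\in Q$ such that $Z=Z(\sigma,y)$ satisfies:*

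1. *Every edge of $F$ between $Z$ and $V\setminus Z$ is an edge of $G$ pointing into $Z$.*
2. *Probe$(y,Q,Z\cap Q)$ succeeds.*
3. *If $|Q|>m$, then $Z\cap Q=\emptyset$.*

*Proof.* Order $V$ by tier, and within tiers by $\sigma$. This is again a topological order. Let $y$ be the last vertex with an earlier $M$-neighbor $a$ that is not its parent, and let $B_i$ be its tier. For every $z\in Z$, all earlier $M$-neighbors of $z$ are parents of $z$. Those in $B_i$ are pairwise adjacent in $M$, since they share the child $z$.

If $R_i$ met $Z$, its last vertex would lie in $Z$ and would thus be simplicial in $M[R_i]$. This contradicts the definition of $R_i$. So every edge of $F$ touching $Z$ is an edge of $M$, which proves (1).

If a clique of $F$ meets $Z$, its last vertex lies in $Z$ and has all the others as parents. This proves (3) for every clique.

Finally, $y$ and its parents in $B_i$ form a clique of $F$. Extend it to a maximal clique $Q$. When Probe tests $y$ against $a$, the conditioning set precedes $y$ and contains $\mathrm{Pa}(y)$. Thus (2) follows from (F2). □

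### 3.2 FINDING CONTESTED EDGES

The learner will hold a probability distribution over candidates for $(Q,Z)$. The answer $u\to v$ counts against the candidates with $u\in Z$ and $v\notin Z$. We want a question for which either answer is useful.

**Definition 3.** For a random set $Z$, an edge $\{u,v\}$ is *$\theta$-contested* if both $\Pr(u\in Z,v\notin Z)$ and $\Pr(v\in Z,u\notin Z)$ exceed $\theta$.

We will show that if few edges are contested, then $Z\cap Q$ has low entropy. The first step concerns binary sequences. For a nonempty set $I$ of positions with mean value $x_I$, define

$$\mathrm{var}(I)=|I|\,x_I(1-x_I)=\min_c\sum_{i\in I}(z_i-c)^2 .$$

The second expression shows that deleting positions cannot increase $\mathrm{var}(I)$.

**Proposition 3.** *Let $z$ be a finite binary sequence, and let $b_\ell$ count the indices $i$ with $z_i=1$ and $z_{i+\ell}=0$. Let $0<\delta\le1/3$, and let $g$ be a positive integer. The positions can be partitioned into at most $1+1/\delta+2b_g/(g\delta)$ intervals $I$ with*

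$$\sum_I\mathrm{var}(I)\le(1+3\delta)\Big(g+\sum_{\ell=1}^{g-1}\frac{2(g-\ell)}{g^2}\,b_\ell\Big).$$

*Proof.* Extend $z$ by infinitely many zeros on the left and ones on the right. This changes no $b_\ell$. In each residue class modulo $\ell$, there is one more ascent than there are descents. Hence exactly $2b_\ell+\ell$ pairs at distance $\ell$ have different values.

Cut the sequence into blocks of length $g$ at a uniformly random offset. The var of a block is its number of differing pairs divided by $g$. The expected total is therefore

$$\frac1g\sum_{\ell<g}\Big(1-\frac\ell g\Big)(2b_\ell+\ell)\le g+\sum_{\ell<g}\frac{2(g-\ell)}{g^2}\,b_\ell .$$

Fix an offset that achieves this bound, and keep the blocks that meet the original sequence. Their means $x_j$ satisfy $\sum_j|x_{j+1}-x_j|\le(2b_g+g)/g$.

Merge blocks from left to right. Start a new interval whenever the next block would make the range of the means exceed $\delta$. Each new start accounts for a separate portion of the last sum larger than $\delta$. This gives the claimed number of intervals.

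Within a merged interval $I$, either all $x_j\le2/3$ or all $x_j\ge1/3$. In the first case $1-x_I\le1-x_j+\delta\le(1+3\delta)(1-x_j)$, so

$$\mathrm{var}(I)=\sum_jg\,x_j(1-x_I)\le(1+3\delta)\sum_jg\,x_j(1-x_j).$$

The second case is symmetric. Deleting the added positions completes the proof. □

The next inequality is the main step. It allows arbitrary dependence between the clique and the cut.

**Proposition 4.** *Let $F$ be a chordal graph on $n$ vertices. Let $(Q,Z)$ be random, where $Q$ is a possibly empty clique of size at most $m$ and $Z$ is any vertex set. Let $\theta>0$, and suppose that at most $X$ edges are $\theta$-contested.*

*(a) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that*

$$\mathrm{Ent}(Z\cap Q\mid Q)\le(1+\varepsilon)\,m\,h\Big(\frac{\theta n}m\Big)+C_\varepsilon\Big(1+\frac X{\theta n}\Big)\ln^2n .$$

*(b) If $X=0$, then also $\mathrm{Ent}(Z\cap Q\mid Q)\le(4\theta n+2)\ln(n+1)$.*

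*Proof.* Let $\prec$ order the vertices by increasing $\Pr(v\in Z)$, breaking ties arbitrarily. Call a pair $u\prec v$ *inverted* if $u\in Z$ and $v\notin Z$. The two probabilities in Definition 3 differ by $\Pr(v\in Z)-\Pr(u\in Z)$, so the probability of inversion is the smaller one. An uncontested edge is therefore inverted with probability at most $\theta$.

(a) Put $t=\theta n$ and $r=t/m$. If $r\ge1/4$, the trivial bound $m\ln2$ suffices. Assume $r<1/4$, and fix $0<\delta\le1/3$.

*Step 1: partition into cliques.* Remove a clique as in (F4), and recurse on the components. The removed cliques partition $V$ into *parts*. Any clique meets at most one component at each step, so it meets at most $L=1+\log_2n$ parts.

List each part in the order $\prec$. Membership in $Z$ turns it into a binary sequence. Let $b_\ell$ be the total number of inverted pairs at distance $\ell$ in these sequences. There are at most $n$ pairs at each distance, and all are edges of $F$.

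*Step 2: choose a scale.* Let $\gamma=\lceil\delta^{-2}+X/(\delta t)\rceil$. Choose $g\in\{\gamma,\dots,2\gamma-1\}$ such that at most $X/\gamma\le\delta t$ contested pairs have distance $g$. Then $\mathbb E\,b_g\le2t$. The coefficients $2(g-\ell)/g^2$ sum to at most $1$, and each is at most $2/g$. Hence

$$\mathbb E\sum_{\ell<g}\frac{2(g-\ell)}{g^2}\,b_\ell\le t+\frac{2X}g\le(1+2\delta)t .$$

Apply Proposition 3 to each part that meets $Q$. Intersect the intervals with $Q$ and discard the empty ones. Let $K$ be the number of remaining intervals and $U$ their total var. Bounding the inversions in these parts by those in all parts gives

$$\mathbb EK\le4\delta t+2L/\delta,\qquad\mathbb EU\le(1+7\delta)t+2gL.\tag{2}$$

*Step 3: describe $Z\cap Q$.* Given $Q$, list its vertices part by part. For each interval in turn, record its number $a$ of zeros, its number $a'$ of ones, and its pattern. Give this record the weight

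$$(a+2)^{-2}(a'+2)^{-2}\binom{a+a'}a^{-1}.$$

These weights sum to at most $1$. A description ends once it covers $|Q|$ vertices, so the products of weights over complete descriptions also sum to at most $1$. By Gibbs' inequality, the entropy is at most the expected negative logarithm of this product.

The $2K$ counts sum to at most $m$. By concavity they contribute at most

$$f(K)=4K\ln\Big(2+\frac m{2K}\Big),\qquad f(0)=0.$$

The patterns contribute at most

$$\sum_I|I|\,H(x_I)=\sum_I|I|\,h\Big(\frac{\mathrm{var}(I)}{|I|}\Big)\le m\,h(U/m).$$

Like $h$, the function $f$ is concave, nondecreasing and subadditive. Jensen's inequality and (2) give

$$\mathrm{Ent}(Z\cap Q\mid Q)\le(1+7\delta)\,m\,h(r)+f(4\delta t)+m\,h(2gL/m)+f(2L/\delta).$$

By (1), the last two terms are $O_\delta(g\ln^2n)$, and $g=O_\delta(1+X/t)$. Since $\ln(1/\delta)$ and $\ln(1/r)$ both exceed $1$, (1) also gives

$$f(4\delta t)\le16\,\delta t\ln\frac1{\delta r}\le32\,\delta\ln(1/\delta)\;m\,h(r).$$

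Choosing $\delta$ small in terms of $\varepsilon$ proves (a).

(b) Insert the vertices in the reverse of a simplicial deletion order. The previously inserted neighbors of each vertex $v$ then form a clique. *Link* $v$ to its nearest predecessor and its nearest successor under $\prec$ in that clique, where they exist. There are at most $2n$ links.

The ends of every edge of $F$ are joined by a $\prec$-increasing path of links. To see this, use induction on the insertion time of the later end $v$, and let $u$ be the other end. The link from $v$ in the direction of $u$ reaches either $u$, or a previously inserted neighbor of $u$ that lies between $u$ and $v$. The induction hypothesis applies in the second case.

Thus each clique $Q$ lies on an increasing path of links, which we fix in advance. Prepend a zero to the membership sequence along this path. If $b$ links are inverted in total, the sequence changes value at most $2b+1$ times. Listing the changes and a stop symbol costs at most $(2b+2)\ln(n+1)$ nats, and $\mathbb Eb\le2\theta n$. □

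### 3.3 THE LEARNING ALGORITHM

A *hypothesis* $(\sigma,y,Q)$ consists of a linear order, a maximal clique $Q$ of $F$, and a vertex $y\in Q$. Its cut is $Z=Z(\sigma,y)$. Its *probe* is $(y,Q,S)$, where $S=Z\cap Q$ if $|Q|\le m$, and $S=\emptyset$ otherwise. Each order occurs in at most $n^2$ hypotheses. In Algorithm 1, probabilities refer to the normalized weights.

**Algorithm 1:** Choosing between a question and a test.

```
Function AskOrTest(θ, η):
 1  tiers ← (V);  w(σ) ← 1/n! for every linear order σ
 2  compute M and F;  w(σ,y,Q) ← w(σ)/n² for every hypothesis
 3  while the total weight is at least n^(−3n) (1−η)^k:
 4      if some edge {u,v} of F is θ-contested:
 5          ask {u,v}; let u → v be the answer (read None as either direction)
 6          multiply by 1−η the weight of each hypothesis with u ∈ Z, v ∉ Z
 7      else:
 8          run the probe whose hypotheses have the largest total weight
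 9          if it succeeds:
10              split the tier;  w(σ) ← sum of w(σ,y,Q) over y,Q;  go to 2
11          else set the weight of its hypotheses to 0
12  return the MEC given by Proposition 1(a)
```

Line 10 retains the weights on orders when the tiers change. The learner therefore pays for its initial ignorance of the order only once.

**Proposition 5.** *Let $\theta>0$ and $0<\eta<1$. If the expert makes at most $k$ mistakes, Algorithm 1 reaches line 12 only when $M$ is the skeleton of $G$.*

*Proof.* Fix a topological order $\sigma$. Each execution of line 2 starts a *phase*. There are at most $n$ phases, since each split adds a tier. A probe can succeed only if $M$ is not the skeleton, so only the last phase can have $M$ equal to the skeleton.

In every other case, consider the hypothesis $(\sigma,y,Q)$ given by Proposition 2. Its probe succeeds, so line 11 never removes it. Line 6 reduces its weight only if $v\to u$ is an edge of $G$, in which case the answer was a mistake. At a split, its weight passes into $w(\sigma)$.

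By induction, its weight in phase $j$ is always at least

$$\frac{(1-\eta)^k}{n!\,n^{2j}}\ge n^{-3n}(1-\eta)^k .$$

Hence the loop cannot end while $M$ differs from the skeleton. □

**Theorem 1.** *Under the assumptions of Section 2.1, for every $0<\varepsilon\le1$ there is a constant $C_\varepsilon$ such that the following hold whenever $k\ge C_\varepsilon n\ln n$.*

*(a) $\ln T^*\le(1+\varepsilon)\,m\,h(\rho n/m)+C_\varepsilon\ln^2n$.*

*(b) A learner that never repeats a question achieves the same bound with the last term multiplied by $1+q/(\rho n)$.*

*(c) $T^*=O\big((n+1)^{5\rho n+7}\big)$.*

*Proof.* Put $\lambda=\varepsilon/12$ and $\Lambda=3n\ln n$, and require $k\ge\Lambda/\lambda^2$. Run Algorithm 1 with

$$\eta=\frac{\Lambda}{\lambda k}\le\lambda,\qquad\theta=(1+3\lambda)\rho .$$

The total weight starts at no more than $1$ and never increases. While the loop runs, its logarithm is at least $-\Delta$, where

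$$\Delta=\Lambda+k\ln\frac1{1-\eta}\le\Lambda+k\eta(1+\eta)\le(1+2\lambda)k\eta=O_\varepsilon(n\ln n).$$

*Questions.* Whatever the answer, a question multiplies the total weight by at most $1-\eta\theta$. The number of questions is therefore at most $1+\Delta/(\eta\theta)<1+q$. Being an integer, it is at most $q$.

*Tests.* At line 8, no edge is contested. Apply Proposition 4, replacing cliques larger than $m$ by the empty clique, and let $E$ be either of its bounds. The probe of a random hypothesis has entropy at most $2\ln n+E$. So the heaviest probe carries at least a fraction $n^{-2}e^{-E}$ of the weight.

It follows that at most $1+n^2e^E\Delta$ probes fail. Fewer than $n$ succeed. Each probe takes at most $n$ tests, and each phase takes $O(n^2)$ further tests. The total is

$$O_\varepsilon\big(n^4\ln n\cdot e^E\big).$$

The algorithm thus terminates, and Propositions 1 and 5 show that it is correct.

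For (a), use Proposition 4(a) with $\varepsilon/4$ and $X=0$, together with $h(\theta n/m)\le(1+\varepsilon/4)\,h(\rho n/m)$. For (b), restrict line 4 to pairs not yet asked. At line 8, at most $X=q$ edges are then contested, and the rest of the argument is unchanged. For (c), take $\varepsilon=1$, so that $\theta=5\rho/4$, and use Proposition 4(b). □

### 3.4 COMPARISON TO EARLIER METHODS

Without an expert, Mokhtarian et al. [2021] learn DAGs of in-degree $d$ with $O(n^2+nd^22^d)$ tests and prove a nearly matching lower bound. Franquesa Monés et al. [2026] use $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. Like Shiragur et al. [2024], they build nested ancestral sets, an idea that our tiers share.

Imperfect advice has been used to orient a known MEC [Long et al., 2023], to choose interventions [Choo et al., 2023], and to order tests for better finite-sample accuracy [Hiremath et al., 2025]. Grüttemeier et al. [2021] optimize scores near a given order, and Harviainen et al. [2026] allow errors in the tests themselves. We know of no earlier bound on the number of tests in terms of an expert's adversarial error rate.

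Our weight argument comes from searching with lies [Berlekamp, 1964, Spencer and Winkler, 1992] and the weighted majority algorithm [Littlestone and Warmuth, 1994]. Contested edges play the role of the balanced pairs of Kahn and Saks [1984]. The links in Proposition 4(b) follow the chordal sorting method of Biswas et al. [2017]. The new ingredients are the reduction in Proposition 2 and the inequality in Proposition 4(a).

## 4 LOWER BOUND

Suppose each variable is moved to the end of a causal order with probability $x$. Any given pair is then reversed with probability $x(1-x)$, whichever pairs the learner asks about. This is the source of the function $h$ and of the threshold $1/4$.

We combine this observation with complete DAGs that lack one edge. Such graphs were used for lower bounds without an expert by Zhang et al. [2024] and Franquesa Monés et al. [2026].

**Proposition 6.** *Let $m$ divide $n$, let $k>0$, and let $0\le s\le m-2$ be an integer. Put $t=s(1-s/m)$. Suppose a possibly randomized learner asks at most $q$ questions, runs at most $T$ tests, and fails with probability at most $\delta$ against every expert who makes at most $k$ mistakes. Then*

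$$T\ge\binom ms\Big(1-2\delta-\frac{t+3}{\rho n}\Big).$$

*Proof.* Let $G_0$ be a disjoint union of $n/m$ complete DAGs of size $m$. Run the learner on $G_0$, with an expert who reports the ancestral relations of $G_0$ exactly.

Independently, draw a DAG $G$ as follows. Choose uniformly a component $B$, then an $s$-subset $Z\subseteq B$, then a vertex $y\in B\setminus Z$. Put $Y=B\setminus(Z\cup\{y\})$. Reorient $B$ according to the order $Y,y,Z$, keeping the original orders within $Y$ and within $Z$. Delete the edge $a\to y$, where $a$ is the first vertex of $Y$. The result has in-degree at most $m-1$ and is not equivalent to $G_0$.

*Tests.* Only a test of the pair $\{a,y\}$ can distinguish $G$ from $G_0$. A separating set must contain $Y\setminus\{a\}$, because each of these vertices is a non-collider on a two-edge path from $a$ to $y$. It must avoid $Z$, whose members are common children. A distinguishing test therefore determines $Z$. The probability that the run contains such a test is at most $T/\binom ms$.

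*Answers.* The ancestral relation of a pair can differ between $G_0$ and $G$ only if the pair lies in $B$, and either it contains $y$, or its originally earlier member is in $Z$ and its other member is not. For any fixed pair, this has probability at most

$$\frac mn\Big(\frac2m+\frac{s(m-s)}{m(m-1)}\Big)\le\frac{t+3}n .$$

By Markov's inequality, more than $k$ answers are wrong for $G$ with probability at most $(t+3)/(\rho n)$.

Now run the learner on $G$ with the same random choices. Let the expert answer according to $G_0$, unless that would be a $(k+1)$st wrong answer, in which case the expert answers truthfully. With probability at least

$$1-\delta-\frac{t+3}{\rho n}-T\Big/\binom ms,$$

the two runs coincide and return the MEC of $G_0$. This is a failure on $G$, so the displayed quantity is at most $\delta$. □

The proof counts every wrong ancestral answer against the budget. The bound therefore also holds when invented relations count as mistakes.

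**Theorem 2.** *Under the assumptions of Section 2.1, if $m$ divides $n$, then for all $q\ge1$ and $k\ge0$,*

$$\ln T^*\ge m\,h(\rho n/m)-O(\ln m).$$

*Proof.* At least one test is needed, since the same answers can be free of mistakes for both the empty graph and a graph with one edge. By (1), this settles the cases $\rho n<4$ and $m<4$.

Otherwise, choose the largest integer $s\le m/2$ such that $t=s(1-s/m)$ satisfies $t+4\le\rho n$. Increasing $s$ by one increases $t$ by at most one, and $s=\lfloor m/2\rfloor$ gives $t\ge m/4-1$. Hence $t\ge\min(\rho n,m/4)-5$.

Proposition 6 with $\delta=0$ gives

$$T^*\ge\frac1{t+4}\binom ms\ge\frac{e^{m\,h(t/m)}}{(m+4)(m+1)} .$$

By subadditivity and (1), $m\,h(t/m)\ge m\,h(\rho n/m)-10\ln(em)$. □

## 5 CONSEQUENCES FOR EXPERT ACCURACY

Taking $m=n$ and combining the two bounds gives the main result.

**Theorem 3.** *Under the assumptions of Section 2.1, consider deterministic learning of unrestricted DAGs.*

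*(a) Fix $0<\rho<1$. Let $q/(n\ln n)\to\infty$ and $k=\lfloor\rho q\rfloor$. Then*

$$T^*=\exp\big(n\,h(\rho)+o(n)\big).$$

*If also $q=o(n^2/\ln^2n)$, this is achieved without repeating a question.*

*(b) For every $q$, if $k/q\ge1/4$, then $T^*\ge2^n/n^{O(1)}$. Up to a polynomial factor, this is the cost of ignoring the expert and running every test.*

*(c) If $k\ge Cn\ln n$ for a sufficiently large constant $C$, then $T^*$ is polynomial in $n$ if and only if $k/q=O(1/n)$.*

*Proof.* Part (a) follows from Theorems 1(a), 1(b) and 2, since $\varepsilon$ is arbitrary and $h$ is continuous. Part (b) is Theorem 2 with $h=\ln2$.

In (c), sufficiency is Theorem 1(c). Conversely, suppose $nk/q$ is unbounded. Then for every constant $c$ there are infinitely many $n$ with $n\,h(k/q)\ge c\ln(n/c)$, by (1). Theorem 2 rules out a polynomial bound. □

Part (a) gives the following bases for the exponential growth of $T^*$.

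| Guaranteed accuracy $1-\rho$ | 2/3 | 3/4 | 80% | 90% | 95% | 99% |
|---|---|---|---|---|---|---|
| Base $e^{h(\rho)}$ | 2 | 2 | 1.80 | 1.42 | 1.23 | 1.06 |

Sparser graphs require a more accurate expert before there is an exponential saving, because mistakes can be concentrated on one family. If $m$ divides $n$ and $\rho\ge m/(4n)$, Theorem 2 already forces $2^m/m^{O(1)}$ tests. The algorithm of Mokhtarian et al. [2021] matches this up to a polynomial factor in $n$ without an expert.

## 6 CONCLUSIONS

For a fixed adversarial error rate, we determined the exponential growth rate of the number of CI tests needed by an optimal deterministic expert-in-the-loop learner. An accuracy guarantee of three out of four, or less, saves at most a polynomial factor. Any fixed higher accuracy saves an exponential factor, using a near-linear number of distinct questions. This is compatible with the simulations of Ankan and Textor [2025], which concern random errors and finite-sample accuracy. It shows that an accuracy of two out of three cannot, on its own, support a worst-case efficiency guarantee.

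The results have several limitations. Tests are exact, there are no latent confounders, and the output is an MEC. Algorithm 1 stores weights on all orders, so it settles query complexity only. The upper bound requires $k\ge C_\varepsilon n\ln n$. Its exponent matches the lower bound asymptotically when $m$ divides $n$ and $m\,h(\rho n/m)$ grows faster than $\ln^2n$. For randomized learners with constant failure probability, Proposition 6 gives a weaker bound than Theorem 2.

Two problems remain open: the trade-off for $k=O(n\log n)$, and whether the optimal number of tests can be reached in comparable running time.
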